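# The optimal size of Fourier neural operators for the Burgers' equation at every viscosity

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. [1] concluded that DeepONet and the Fourier neural operator (FNO) both approximate the periodic Burgers solution operator on Lipschitz data with $L^2$ error $O(m^{-1})$ at size $O(m^3\ln m)$, with constants depending on the viscosity $\kappa$. We determine the optimal rate for FNO. The smallest worst-case error of a ReLU FNO with $n$ nonzero parameters is of order
$$\min\{n^{-1},\ \kappa^{-3/2}n^{-4}\},$$
with no logarithmic loss and with constants independent of $\kappa\in(0,1]$. Evaluation on $N$ grid points adds $\min\{N^{-1/2},\kappa^{-1/2}N^{-1}\}$, which is also sharp when the data can form shocks. Accuracy $O(m^{-1})$ therefore needs only size $O(m^{1/4})$ at fixed viscosity, and size $O(m)$ uniformly in the viscosity. The networks use only the zero Fourier mode. The lower bound holds for any depth, width and continuous activation.

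## 1. Introduction

DeepONet [2] and FNO [3] are universal approximators of continuous operators, so a theoretical comparison has to be quantitative. The viscous Burgers' equation is a standard test. Deng et al. [4] emulated the Cole–Hopf formula with branch nets of size $O(m^2\ln m)$ each. Building on this, Lu et al. [1, §4.2] obtained accuracy $O(m^{-1})$ at total size $O(m^3\ln m)$ for both architectures. They noted that the size might not be optimal and that the constant may be very large for small viscosity.

Other bounds emulate spectral or Picard schemes. This was done for FNO in [5], and recently for dissipative and semilinear parabolic equations in [6, 7]. In these bounds the number of spectral weights is set by the spectral truncation error. For the Burgers' equation with $H^1$ data, [8] takes $n^{-1}$ as the benchmark rate. For the inviscid equation, [9] separates FNO from DeepONet on the one-parameter family of shifted sine waves. The parameter lower bounds in [10] and [7] concern classes of operators or of equations. We know of no matching bounds for the Burgers operator on the full class of [1] that track the viscosity.

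Our contributions are the following:

- We construct FNOs of size $n$ with error $O(\min\{n^{-1},\kappa^{-3/2}n^{-4}\})$, uniformly in $\kappa$.
- We prove a matching lower bound, even when only the Fourier weights are counted.
- We determine the joint dependence on size, grid and viscosity when shocks can form.

Several ingredients are borrowed. The use of the zero mode alone comes from the averaging neural operator [11], and the product networks are Yarotsky's [12]. Passing from potentials to velocities through a variation bound follows the idea of [13]. The lower bound combines the rectangle argument of communication complexity [14] (see [15] for real-valued messages) with the Borsuk–Ulam theorem, as used in [16, 17].

Section 2 states the problem and Section 3 defines the networks. Section 4 gives the main theorem and the comparison, and Section 5 is a summary. The proofs are in the Appendix.

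## 2. Operator learning

Fix $t,M_0,M_1>0$ and consider
$$u_t+uu_x=\kappa u_{xx},\qquad u(\cdot,0)=u_0,\qquad 0<\kappa\le1,$$
with $2\pi$-periodic boundary conditions. As in [1], the input class is
$$\mathcal S=\Big\{u_0\in W^{1,\infty}_{\rm per}:\ \|u_0\|_\infty\le M_0,\ \|u_0'\|_\infty\le M_1,\ \int_{-\pi}^{\pi}u_0=0\Big\}.$$
Write $\mathcal G(u_0)=u(\cdot,t)$, let $\|\cdot\|$ be the norm of $L^2(-\pi,\pi)$, and set
$$\operatorname{err}(\mathcal F)=\sup_{u_0\in\mathcal S}\|\mathcal G(u_0)-\mathcal F(u_0)\|.$$
All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $t,M_0,M_1$, except where we say that $\kappa$ is fixed.

## 3. Operator regression networks

### 3.1. FNO

Let $N$ be odd and $x_j=-\pi+2\pi j/N$ for $0\le j<N$. Put $\int^Nf=\frac{2\pi}N\sum_jf(x_j)$, and let $\mathcal I_N$ be trigonometric interpolation on this grid. We also allow $N=\infty$, with $\int^\infty f=\int_{-\pi}^\pi f$ and $\mathcal I_\infty$ the identity. An FNO is given by
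$$z_0(x)=P(x,u_0(x)),\qquad z_l(x)=\sigma\Big(W_lz_{l-1}(x)+b_l+\sum_kR_l(k)\hat z_{l-1}(k)e^{ikx}\Big),\qquad \mathcal F(u_0)=\mathcal I_NQz_L.$$
Here $P,Q$ are affine, $\sigma$ is the ReLU, $\hat z(k)=\frac1{2\pi}\int^Nze^{-iky}$, and $R_l(-k)=\overline{R_l(k)}$. The coordinate $x$ is an input, as in [1, §3.2.1].

The *size* is the number of nonzero entries of $P,Q,W_l,b_l,R_l(k)$. The nonzero entries of the $R_l(k)$ are the *Fourier weights*.

### 3.2. DeepONet

A DeepONet outputs $\sum_kb_k(u_0|_X)\,t_k(x)$, where $X$ is a finite set of sensors. We consider feed-forward branch nets without weight sharing. A DeepONet with $n$ nonzero parameters then reads at most $n$ sensors.

## 4. Theoretical comparison

### 4.1. Optimal error of FNO

Define
$$E(n,\kappa)=\min\{n^{-1},\kappa^{-3/2}n^{-4}\},\qquad \Gamma(N,\kappa)=\min\{N^{-1/2},\kappa^{-1/2}N^{-1}\}.$$

**Theorem 4.1.** *There are $c,C>0$ such that the following hold for all $\kappa\in(0,1]$, $n\ge1$ and $N$.*

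*(a) Some FNO of size at most $n$, with $R_l(k)=0$ for $k\ne0$, satisfies*
$$\operatorname{err}(\mathcal F)\le C\big(E(n,\kappa)+\Gamma(N,\kappa)\big).$$

*(b) Every FNO with at most $n$ Fourier weights satisfies*
$$\operatorname{err}(\mathcal F)\ge c\big(E(n,\kappa)+N^{-1}\big).$$
*This remains true if its pointwise operations are replaced by arbitrary continuous maps.*

*(c) If $tM_1>1$, then $N^{-1}$ in (b) can be replaced by $\Gamma(N,\kappa)$.*

*Proof.* Part (a) is proved in Section S3, and parts (b) and (c) in Section S5. ∎

The condition $tM_1>1$ says that some inviscid solution with data in $\mathcal S$ breaks before time $t$. The next statement does not need it, because the grid is left free.

**Corollary 4.2.** *For all sufficiently small $\varepsilon$, uniformly in $\kappa\in(0,1]$, the least size of an FNO with error at most $\varepsilon$ is*
$$\asymp\min\{\varepsilon^{-1},\ \kappa^{-3/8}\varepsilon^{-1/4}\}.$$

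The rate changes from first to fourth order at $n\asymp\kappa^{-1/2}$. This is far below the number $\kappa^{-1}$ of grid points needed to resolve a viscous shock.

The exponents do not depend on counting only nonzero entries. The network in (a) can be rearranged to have depth $O(n)$ and $O(\log 2n)$ channels, hence $O(n\log^22n)$ entries in all (Section S3.3).

### 4.2. Comparison between DeepONet and FNO

The grid terms in the lower bounds come from the following statement about point samples.

**Proposition 4.3.** *If $\mathcal F(u_0)$ depends only on the values of $u_0$ at $r\ge1$ fixed points, then $\operatorname{err}(\mathcal F)\ge c/r$. If $tM_1>1$, then $\operatorname{err}(\mathcal F)\ge c\,\Gamma(r,\kappa)$.*

*Proof.* See Section S4. ∎

It also applies to DeepONet, and gives the following sizes for accuracy $O(m^{-1})$.

| | fixed $\kappa$ | uniformly in $\kappa$ |
|---|---|---|
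| Both networks, as in [1] | $O(m^3\ln m)$ | no bound given |
| FNO | $\asymp m^{1/4}$ | $\asymp m$ |
| DeepONet | $\ge cm$ | $\ge cm^2$ if $tM_1>1$ |

At fixed $\kappa$ the FNO needs only $N\asymp m$ samples, as in [1]. Even if its neurons are counted separately at each grid point, their number is $O(m^{5/4})$.

In [1], a network acting on the whole sample vector is regarded as an FNO with $R_l\equiv0$. Part (b) covers this reading too, provided each grid sample supplied to the lifting is counted as one Fourier weight.

## 5. Summary

The optimal size of an FNO for the Burgers operator on $\mathcal S$ is now determined up to constants, for all small accuracies and all $\kappa\in(0,1]$. It is polynomially smaller than the size of a DeepONet that pays for each sensor, because an FNO reuses its weights across the grid.

The result concerns approximation in one dimension at a fixed time and says nothing about training. The weights depend on $\kappa$ and are not uniformly bounded. When $tM_1\le1$, we have shown the grid term to be sharp only at fixed $\kappa$.

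# Appendix

## S1. Estimates for the Cole–Hopf formula

Write $\|f\|_N^2=\int^Nf^2$, and let $\mathrm{TV}$ denote the variation on $[-\pi,\pi]$. We use the standard facts
$$\int_{-\pi}^\pi\mathcal I_Nf\,\mathcal I_N\varphi=\int^Nf\varphi,\qquad \Big|\int^Nf-\int_{-\pi}^\pi f\Big|\le\frac{2\pi}N\mathrm{TV}(f),\qquad \|\mathcal I_Nf-f\|\le\frac CN\|f'\|,\tag{1}$$
the last for periodic $f\in H^1$.

Set $\beta=2\kappa t$, $U(y)=\int_{-\pi}^yu_0$ and $\psi(y)=y^2/2+tU(y)$. Then $U$ is periodic and $|\psi''|\le A:=1+tM_1$. Define
$$g(x)=\beta\log\int_{\mathbb R}e^{(xy-\psi(y))/\beta}dy,\qquad \rho_x(y)=e^{(xy-\psi(y)-g(x))/\beta}.$$
Let $\mathbb E$ denote expectation under the probability density $\rho_x$. Its mean is $\bar y=g'(x)$ and its variance is $s(x)^2=\beta g''(x)$. The Cole–Hopf formula reads
$$u(x):=\mathcal G(u_0)(x)=(x-g'(x))/t.$$
The maximum principle gives $|u|\le\|u_0\|_\infty$.

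**Lemma S1.** *Let $Z=(x-\psi'(y))/\sqrt\beta$. Then:*

1. *$\mathbb Ee^{\lambda Z}\le e^{A\lambda^2/2}$ for all real $\lambda$;*
2. *$\mathbb E(y-x)^4\le C$ and $\|s\|_N^2\le C(\beta+1/N)$;*
3. *$\|\mathcal I_Nu-u\|\le C\Gamma(N,\kappa)$.*

*Proof.* Taylor's formula gives $\rho_x(y+\lambda\sqrt\beta)\ge\rho_x(y)e^{\lambda Z-A\lambda^2/2}$. Integrating in $y$ proves the first claim.

Since $|y-x|\le tM_0+\sqrt\beta|Z|$, the fourth moment is bounded. Also $|y-\bar y|\le2tM_0+\sqrt\beta|Z|$, so
$$\beta|(s^2)'|=|\mathbb E(y-\bar y)^3|\le Cs^2+\sqrt\beta\,s\,\big(\mathbb E(y-\bar y)^2Z^2\big)^{1/2}\le C(s^2+\beta).$$
Periodicity of $u$ gives $\int_{-\pi}^\pi s^2=2\pi\beta$. Hence $\mathrm{TV}(s^2)\le C$, and (1) proves the second claim.

From $u'=(1-s^2/\beta)/t$ we get $\|u'\|_{L^1}\le C$ and $\|u'\|_\infty\le C/\beta$. Thus $\|u'\|\le C\beta^{-1/2}$, and (1) bounds the interpolation error by $C\kappa^{-1/2}/N$. The piecewise linear interpolant $u_N$ on the grid satisfies $\|u-u_N\|^2\le C/N$, $\|u_N'\|^2\le CN$ and $\mathcal I_Nu_N=\mathcal I_Nu$. Applying (1) to $u_N$ gives the bound $CN^{-1/2}$. ∎

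Consequently, if an FNO computes a channel $\mu^*(x)$ and outputs $\mathcal I_N[(x-\mu^*)/t]$, its error is at most
$$C\Gamma(N,\kappa)+t^{-1}\|\mu^*-g'\|_N.\tag{2}$$

## S2. Building blocks

We store a real channel $z$ as the pair $\sigma(z),\sigma(-z)$. An affine combination of $r$ channels then costs $O(r)$ parameters. A maximum, a minimum, the zero-mode operation $z\mapsto\int^Nz$, and carrying a channel through one layer each cost $O(1)$.

By Yarotsky's construction [12, Propositions 2 and 3], multiplication on a fixed square can be approximated within $\eta\in(0,1]$ by a ReLU network of bounded width and depth $O(\log(2/\eta))$. The same follows for any fixed polynomial on a fixed cube.

### S2.1. Masks

Write $\operatorname{clip}(z,a,b)=\min(b,\max(a,z))$. For an interval $K\subset[-\pi,\pi]$, a bound $B$ and a ramp width $\theta>0$, put
$$\mathsf M_Kz=\operatorname{clip}(z,-B\chi_K,B\chi_K),\qquad \chi_K(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus K)/\theta\}.$$
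This costs $O(1)$ and vanishes outside $K$. It equals $z$ wherever $\chi_K=1$ and $|z|\le B$.

Suppose $K$ is split into $r$ intervals, on each of which the supremum norm and the variation of $f$ are at most $B$. Suppose $|z-f|\le\eta$ at all points of $K$ at distance at least $\theta$ from their endpoints. Then
$$\Big|\int^N\mathsf M_Kz-\int_Kf\Big|\le\eta|K|+CrB\Delta,\qquad \Delta:=\theta+1/N.\tag{3}$$
Indeed, $|\mathsf M_Kz-f|\le\min(\eta,2B)$ at those points, and it is at most $2B$ elsewhere in $K$. The functional $\int^N$ gives an interval of length $\ell$ mass at most $\ell+2\pi/N$. Finally, (1) applies to $f1_K$.

### S2.2. Softmax means

For nodes $y_1<\dots<y_r$ and $a\in\mathbb R^r$, put
$$\pi_i(a)=\frac{e^{a_i}}{\sum_je^{a_j}},\qquad \mu(a)=\sum_i\pi_i(a)y_i.$$
If $\|a'-a\|_\infty\le\delta$, then $|\pi_i(a')-\pi_i(a)|\le(e^{2\delta}-1)\pi_i(a)$. Therefore, for every real $b$,
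$$|\mu(a')-\mu(a)|\le(e^{2\delta}-1)\sum_i\pi_i(a)|y_i-b|.\tag{4}$$

**Lemma S2.** *Suppose consecutive nodes are at most $H$ apart, and let $0<\delta\le1$. There is a ReLU network $\mathcal D$ of size and depth $O(r\log^3(2/\delta))$ with the following property. For every $a\in\mathbb R^r$ there is $a'$ such that*
$$\|a'-a\|_\infty\le\delta,\qquad|\mathcal D(a)-\mu(a')|\le\delta H.$$

*Proof.* We first approximate $F(z)=\log(1+e^z)$ and $F(z)=(1+e^{-z})^{-1}$ on all of $\mathbb R$ within $\eta$. Let $T=\lceil\log(8/\eta)\rceil$. Up to $2e^{-T}$, the function $F(z)$ equals
$$F(-T)+\sum_{j=-T}^{T-1}\big[F(\operatorname{clip}(z,j,j+1))-F(j)\big],$$
with $\sigma(z-T)$ added for the first function. In both cases $F'$ is bounded and holomorphic on $|\operatorname{Im}z|\le2$. The Taylor coefficients at $j$ of order $k\ge1$ are therefore $O(2^{-k})$. Horner's scheme, with argument in $[0,1]$, computes each summand within $\eta/(8T)$ using $O(T)$ products of depth $O(T)$. Adding the summands one at a time gives bounded width and depth $O(T^3)$.

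Now start from the pairs $(a_i,y_i)$. At levels $l=1,\dots,\lceil\log_2r\rceil$, merge neighbouring blocks two at a time, carrying an unpaired block forward. Merging $(\alpha_1,\mu_1)$ and $(\alpha_2,\mu_2)$ produces
$$\alpha=\log(e^{\alpha_1}+e^{\alpha_2})+\epsilon,\qquad \mu=\frac{e^{\alpha_1}\mu_1+e^{\alpha_2}\mu_2}{e^{\alpha_1}+e^{\alpha_2}}+\epsilon',$$
where we require $|\epsilon|\le\delta2^{-l}$ and $|\epsilon'|\le\delta H2^{-l}$.

By induction each $\mu$ lies within $\delta H$ of the convex hull of its block's nodes, so $|\mu_2-\mu_1|\le(2^l+2)H$. It therefore suffices to evaluate the two functions $F$ at $\alpha_2-\alpha_1$, and one rescaled product, within $c\delta4^{-l}$. The total cost is at most
$$C\sum_lr2^{-l}\big(l+\log(2/\delta)\big)^3\le Cr\log^3(2/\delta).$$

Let $\mathcal D(a)$ be the value of $\mu$ at the root. It is within $\delta H$ of $\sum_ip_iy_i$, where $p_i$ is the product of the ratios $e^{\alpha_{\rm child}}/(e^{\alpha_1}+e^{\alpha_2})$ along the path to leaf $i$. This product telescopes to $e^{a_i'-\alpha_{\rm root}}$, where $a_i'-a_i$ is the sum of the errors $\epsilon$ on the path. Since $\sum_ip_i=1$, we have $p_i=\pi_i(a')$. ∎

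## S3. Proof of Theorem 4.1(a)

Let $m\ge2$ be a power of two and $h=2\pi/m$. The points $-\pi+h\mathbb Z$ divide the line into *fine cells* $J=[y_J,y_J+h)$, with local coordinate $\xi=(y-y_J)/h$. We give two constructions of size $O(m)$. Throughout, $|x|\le\pi$.

### S3.1. A first-order construction

We show that, for all $m$ and $N$, one can achieve
$$\|\mu^*-g'\|_N\le C\big(h+\sqrt\beta+N^{-1/2}\big).\tag{5}$$

By Lemma S1 there is a constant $R$, an odd multiple of $\pi$, with $\int_{-R}^R\rho_x\ge1/2$. Let $y_i$ be the mesh points in $[-R,R]$, and put $\Phi(y)=xy-\psi(y)$. Jensen's inequality gives
$$\int_{y_i-h/2}^{y_i+h/2}e^{\Phi/\beta}\ge h\,e^{(\Phi(y_i)-Ah^2/24)/\beta}.$$
On $[y_i,y_{i+1}]$ we also have $\Phi\le\max\{\Phi(y_i),\Phi(y_{i+1})\}+Ah^2/8$. Together these give
$$\Big|\beta\log\Big(h\sum_ie^{\Phi(y_i)/\beta}\Big)-g(x)\Big|\le Ah^2/8+\beta\log4.$$

Take $\theta=h^2$. By (3) with $r=1$ and periodicity, each $U(y_i)$ is computed within $C\Delta$ at cost $O(1)$. Let $\tilde\psi_i$ be the resulting approximation of $\psi(y_i)$, and set
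$$a_i(x)=(xy_i-\tilde\psi_i)/\beta,\qquad G(x)=\beta\log\Big(h\sum_ie^{a_i(x)}\Big).$$
Then $f=G-g$ satisfies $|f|\le\eta:=C(h^2+\beta+1/N)$. Both $G$ and $g$ are convex with bounded derivatives on $[-\pi,\pi]$, so $|f'|+\mathrm{TV}(f')\le C$. Hence
$$\|f'\|^2=[ff']_{-\pi}^\pi-\int_{-\pi}^\pi ff''\le C\eta,$$
and (1) gives $\|f'\|_N^2\le C\eta$.

Let $\mu^*=\mathcal D(a(x))$, with $\delta=1$ and $H=h$ in Lemma S2. Since $\mu(a)=G'$, (4) gives $|\mu^*-G'|\le h+C\tilde s$, where $\tilde s^2=\beta G''$ is the variance under $\pi(a)$. We have $\int_{-\pi}^\pi\tilde s^2\le2R\beta$. The third central moment gives $\beta|(\tilde s^2)'|\le2R\tilde s^2$. So $\|\tilde s\|_N^2\le C(\beta+1/N)$ by (1), which proves (5).

### S3.2. A fourth-order construction

Put $\tau=h/\sqrt\beta$. Assume $N\beta\ge1$ and $\tau\le\tau_0$, where $\tau_0\le1/2$ is a small constant. We show that one can achieve
$$\|\mu^*-g'\|_N\le C\sqrt\beta\,\delta_*,\qquad\delta_*:=\tau^4+(N\beta)^{-1}.\tag{6}$$

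**The quadrature rule.** Let $\bar m$ be the power of two in $[m\sqrt\tau,2m\sqrt\tau)$. Since $m\sqrt\tau=2\pi/\sqrt{\tau\beta}$, we have $1\le\bar m\le m$ for small $\tau_0$. Put $H=2\pi/\bar m$, so that $H^2\le\tau\beta$. The points $-\pi+H\mathbb Z$ define *coarse cells* $I$, with local coordinate $\zeta\in[0,1)$. Each is a union of fine cells.

Let $\lambda_I$ be the affine interpolant of $\psi$ at the ends of $I$, and put $\phi=(\psi-\lambda_I)/\beta$ on $I$. The function $\phi$ is $2\pi$-periodic, because $\psi(y+2\pi)-\psi(y)$ is affine. Let $\phi_h$ be its $L^2$ projection onto affine functions on each fine cell. From $|\psi''|\le A$ we get
$$|\phi|+|\phi_h|\le C\tau,\qquad|\phi_h'|\le C\beta^{-1/2},\qquad|\phi-\phi_h|\le C\tau^2.\tag{7}$$

Let $\ell_1,\dots,\ell_8$ be the Lagrange polynomials of the eight Gauss nodes on $[0,1]$, and let $\omega_k=\int_0^1\ell_k>0$. Let $y_{I,k}$ be the corresponding nodes in $I$, and define
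$$w_{I,k}=\frac1H\int_I\ell_k(\zeta)e^{-\phi_h}dy=\omega_k+O(\tau)>0.$$
For smooth $f$ put $[f]_I=\max_{0\le j\le8}\beta^{j/2}\sup_I|f^{(j)}|$. We claim that
$$\Big|\int_Ife^{-\phi}-H\sum_kw_{I,k}f(y_{I,k})\Big|\le C\tau^4H[f]_I.\tag{8}$$

By (7), $e^{-\phi}-e^{-\phi_h}=-(\phi-\phi_h)e^{-\phi_h}+O(\tau^4)$. On each fine cell, $fe^{-\phi_h}$ is within $C\tau^2[f]_I$ of an affine function, and $\phi-\phi_h$ is orthogonal to that function. So replacing $\phi$ by $\phi_h$ in the integral costs at most $C\tau^4H[f]_I$. Replacing $f$ by its interpolant at the eight nodes then costs at most $CH^9\sup_I|f^{(8)}|\le C\tau^4H[f]_I$. This proves (8).

**The error in the mean.** Let $R$ be the least odd multiple of $\pi$ with $R\ge\pi+tM_0+2\sqrt\beta\log(1/\tau)$. For $I\subset[-R,R]$ define
$$a_{I,k}(x)=\frac{xy_{I,k}-\lambda_I(y_{I,k})}\beta+\log w_{I,k},\qquad f_I(y)=e^{(xy-\lambda_I(y)-g(x))/\beta}.$$
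Then $\rho_x=f_Ie^{-\phi}$ on $I$. Let $\nu$ be the measure with mass $Hw_{I,k}f_I(y_{I,k})$ at $y_{I,k}$. After normalization, its mean is $\mu(a)$.

With $Z_I=(x-\lambda_I')/\sqrt\beta$, we have $\beta^{j/2}f_I^{(j)}=Z_I^jf_I$. Since $H\le\sqrt\beta$, we also have $|Z_I-Z|\le A$ on $I$ and $\sup_If_I\le e^{|Z_I|}\inf_If_I$. It follows that
$$H[f_I]_I\le C\int_Ie^{2|Z|}\rho_x,\qquad H[(y-\bar y)f_I]_I\le C\int_I\big(|y-\bar y|+\sqrt\beta\big)e^{2|Z|}\rho_x.$$
Outside $[-R,R]$ we have $1\le\tau^4e^{2|Z|}$, so the omitted tails are bounded by $\tau^4$ times the same integrands.

Put $S=s+\sqrt\beta$. Summing over $I$, and using (8), Lemma S1 and the Cauchy–Schwarz inequality, we obtain
$$|\nu(\mathbb R)-1|\le C\tau^4,\qquad\Big|\int(y-\bar y)\,d\nu\Big|\le C\tau^4S,\qquad\int|y-\bar y|\,d\nu\le CS.$$
For small $\tau_0$, therefore,
$$|\mu(a)-g'|\le C\tau^4S,\qquad\sum_{I,k}\pi_{I,k}(a)|y_{I,k}-\bar y|\le CS.\tag{9}$$

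**Emulation.** Take $\theta=\beta\tau^4$. Then $\Delta/\beta=\delta_*\le2$, and both $\log(1/\theta)$ and $\log(1/\tau)$ are $O(\log m)$. Call a point *good* if it is at distance at least $\theta$ from the fine mesh. In the five steps below, cells lie in $[-\pi,\pi]$.

1. Form the channels $\sum_J\mathsf M_J[(x-y_J)/h]$ and $\sum_I\mathsf M_I[(x-y_I)/H]$ with $B=1$, where $y_I$ is the left end of $I$. They lie in $[0,1]$ and equal $\xi$ and $\zeta$ at good points. The cost is $O(m)$.

2. Compute $u_0\xi$ and $u_0\xi^2$ within $\theta$ at good points. One pointwise network serves all cells, so the cost is $O(\log m)$.

3. Write $\phi_h=p_J+q_J\xi$ on $J\subset I$. For $j=0,1$, integration by parts gives
$$\int_0^1U(y_J+h\xi)\,\xi^jd\xi=\frac1{j+1}\Big(U(y_J+h)-\int_Ju_0\xi^{j+1}dy\Big).$$
Hence $\beta p_J$ and $\beta q_J$ are affine functions, with bounded linear coefficients, of five numbers: $U(y_J+h)$, the values of $U$ at the two ends of $I$, $\int_Ju_0\xi$ and $\int_Ju_0\xi^2$. By (3) with $r=1$, each is computed within $C\Delta$. This gives $\tilde p_J,\tilde q_J$ with error $C\delta_*$. Form the channels $p=\sum_J\mathsf M_J\tilde p_J$ and $q=\sum_J\mathsf M_J\tilde q_J$ with $B=1$. They are bounded, and $|p+q\xi-\phi_h|\le C\delta_*$ at good points. This step has bounded depth and cost $O(m)$.

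4. For $k=1,\dots,8$, compute $\ell_k(\zeta)(-z+z^2/2-z^3/6)$ at $z=p+q\xi$, within $\tau^4$. At good points the result is within $C\delta_*$ of $\ell_k(\zeta)(e^{-\phi_h}-1)$. The cost is $O(\log m)$.

5. The last function has supremum norm and variation $O(\tau)$ on each fine cell. Applying (3) on $I$, with $r=H/h$ and $B=C\tau$, gives $w_{I,k}$ within $C(\delta_*+\tau\Delta/h)\le C\delta_*$. Here we used $\tau/h=\beta^{-1/2}\le C/\beta$. Now evaluate the cubic Taylor polynomial of $\log$ at $\omega_k$, within $\tau^4$. It is Lipschitz on bounded sets and $w_{I,k}=\omega_k+O(\tau)$, so we obtain $\log w_{I,k}$ within $C\delta_*$. Also compute $U$ on the coarse mesh within $C\Delta$. The cost is $O(\bar m\log(1/\tau))$.

Only a bounded number of channels passes from one of these steps to the next. By periodicity, the outputs of step 5 serve all $I\subset[-R,R]$. Each $a_{I,k}(x)$ is then obtained within $C\delta_*$ at cost $O(1)$.

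There are $O(\bar m\log(1/\tau))$ nodes, at most $H$ apart. Let $\mu^*$ be the result of applying Lemma S2 with $\delta=\tau^4$ to the computed vector. This costs
$$O\big(m\sqrt\tau\log^4(1/\tau)\big)=O(m).$$
By (4) and (9), $|\mu^*-g'|\le C\delta_*S$ pointwise. Lemma S1 and $N\beta\ge1$ give $\|S\|_N\le C\sqrt\beta$. This proves (6).

### S3.3. Conclusion

There are three cases.

- If $\tau\le\tau_0$ and $N\beta\ge1$, use (6). Here $\sqrt\beta\tau^4=h^4\beta^{-3/2}\le h$ and $(N\sqrt\beta)^{-1}\le N^{-1/2}$.
- If $\tau>\tau_0$, use (5). Here $h+\sqrt\beta\le CE(m,\kappa)$ and $N^{-1/2}\le\Gamma(N,\kappa)+\sqrt\kappa$.
- If $\tau\le\tau_0$ and $N\beta<1$, use (5). Its right side is at most $CN^{-1/2}\le C\Gamma(N,\kappa)$.

In each case (2) gives error at most $C(E(m,\kappa)+\Gamma(N,\kappa))$ at size $O(m)$. Choose $m\asymp n$ so that the size is at most $n$. For bounded $n$ the zero network suffices, since $E(n,\kappa)\ge n^{-4}$. This proves (a). ∎

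For the narrow arrangement mentioned in Section 4.1, add the terms in steps 1 and 3 one at a time. Traverse the tree of Lemma S2 depth first, computing each leaf when it is needed. This stores $O(\log m)$ channels and uses $O(m)$ layers.

## S4. Proof of Proposition 4.3

Let $X$ be the set of $r$ points. It suffices to find two inputs in $\mathcal S$ that agree on $X$ and whose solutions are far apart.

**The bound $c/r$.** Let $d=\min\{\operatorname{dist}(\cdot,X+\pi\mathbb Z),1/r\}$ and $u_0=\alpha d\sin x$. Since $d$ is $\pi$-periodic, $u_0$ has zero mean. It vanishes on $X$ and belongs to $\mathcal S$ for a small constant $\alpha$.

In one period, $d=1/r$ outside a set of measure at most $4$. So $b(t')=\int_{-\pi}^\pi u(x,t')\sin x\,dx$ satisfies $b(0)\ge c\alpha/r$. The equation and the maximum principle give
$$|b'+\kappa b|=\tfrac12\Big|\int_{-\pi}^\pi u^2\cos x\Big|\le\pi\alpha^2/r^2.$$
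For small $\alpha$ it follows that $b(t)\ge c/r$. Compare $u_0$ with the zero input.

**The case $tM_1>1$.** By the first bound we may assume that $\beta$ and $1/r$ are both below a small constant. Here $o(1)$ refers to the limit in which both tend to zero.

Fix $\alpha\in(1/t,M_1)$ and a positive integer $j$ with $\alpha/j<\min(M_0,1/t)$. Put $u^*=-(\alpha/j)\sin jx$. Its potential $\psi^*$ is even, has $(\psi^*)''(0)<0$, and has all its critical points in $(-1,1)$. So its minimizers lie in $\{a<|y|<1\}$ for some constant $a\in(0,1)$.

Now let $d=\min\{\operatorname{dist}(\cdot,\pm X+\pi\mathbb Z),a/(8r)\}$ and $u^\pm=u^*\mp\alpha'd\cos x$. For a small constant $\alpha'>0$, these inputs belong to $\mathcal S$ and agree on $X$. Their densities are
$$\rho^\pm(y)\propto e^{(xy\pm e(y)-\psi^*(y))/\beta},\qquad e(y)=t\alpha'\int_0^yd(z)\cos z\,dz.$$
The function $e(\cdot)$ is odd, periodic, nondecreasing on $[-1,1]$, and $O(1/r)$. Moreover $e(a)\ge c/r$, because $d=a/(8r)$ on at least half of $[0,a]$.

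Let $|x|\le\ell:=\max\{\beta,e(a)\}$. The perturbation $xy\pm e(y)$ is $o(1)(1+|y|)$. Also, $\psi^*$ grows quadratically and stays above its minimum by a fixed amount outside $\{a<|y|<1\}$. So the integral of $(1+|y|)\rho^\pm$ outside that set is $o(1)$.

For $y\in[a,1]$, both $\rho^+(y)/\rho^+(-y)$ and $\rho^-(-y)/\rho^-(y)$ are at least $e^{-2}$. Hence $\rho^+$ has mass at least $c$ on $[a,1]$, and $\rho^-$ has mass at least $c$ on $[-1,-a]$. The means satisfy
$$\bar y^+-\bar y^-=\iint_{y>y'}(y-y')\big[\rho^+(y)\rho^-(y')-\rho^+(y')\rho^-(y)\big]\,dy\,dy'.$$
The ratio of the second product to the first is $\exp(-2(e(y)-e(y'))/\beta)$. With $q=\min\{1,(r\beta)^{-1}\}$, the bracket is therefore:

- nonnegative when $-1\le y'<y\le1$;
- at least $cq\rho^+(y)\rho^-(y')$ on $[a,1]\times[-1,-a]$;
- everywhere at most $Cq$ times the sum of the two products, in absolute value.

Thus $\bar y^+-\bar y^-\ge(c-o(1))q$ for $|x|\le\ell$, and
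$$\|\mathcal G(u^+)-\mathcal G(u^-)\|\ge cq\sqrt\ell\ge c\,\Gamma(r,\kappa).\qquad∎$$

## S5. Proof of Theorem 4.1(b) and (c)

For finite $N$, the output depends only on $N$ samples, so Proposition 4.3 gives the grid terms. It remains to prove $\operatorname{err}(\mathcal F)\ge cE(n,\kappa)$.

### S5.1. Inputs that the Fourier layers cannot distinguish

List, layer by layer, the real and imaginary parts of the Fourier coefficients that are multiplied by a nonzero weight. After padding with zeros, this gives $D=2n$ *features* such that
$$a_i(u_0)=\int\Phi_i\big(y,u_0(y),a_1,\dots,a_{i-1}\big)\,d\nu_i(y),\qquad\mathcal F(u_0)=\mathcal I_N\Psi\big(\cdot,u_0(\cdot),a(u_0)\big).\tag{10}$$
Here $\Phi_i,\Psi$ are continuous and the $\nu_i$ are fixed finite measures. We use only this form. A grid sample supplied to the lifting is a feature with a Dirac measure.

Divide $[-\pi,\pi)$ into $m$ cells $J$ of length $h=2\pi/m$, where $m$ is now any positive integer.

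**Lemma S3.** *Let $u^*,f_J,\tilde f_J$ be continuous, and suppose that the union $\Omega$ of the supports of the $f_J$ is disjoint from the supports of the $\tilde f_J$. There is $\gamma\in[-1,1]^m$, with $|\gamma_J|=1$ for all but at most $4n$ cells, such that the four inputs*
$$u^*+\sum_J\gamma_J(\epsilon f_J+\epsilon'\tilde f_J),\qquad\epsilon,\epsilon'\in\{\pm1\},$$
*have the same features.*

*Proof.* For the input with $\epsilon=\epsilon'=1$, split each integral in (10) into its parts over $\Omega$ and over $\Omega^c$. These numbers form a continuous map $\gamma\mapsto T(\gamma)\in\mathbb R^{2D}$.

For $z$ on the unit sphere of $\mathbb R^{2D+1}$, cut $[-\pi,\pi)$ into consecutive intervals of lengths $2\pi z_i^2$, and give the $i$th the value $\operatorname{sign}z_i$. Let $\gamma_J(z)$ be the average of this step function over $J$. The map $z\mapsto\gamma(z)$ is continuous and odd, and at most $2D=4n$ cells contain a cut. By the Borsuk–Ulam theorem, $T(\gamma)=T(-\gamma)$ for some $\gamma=\gamma(z)$.

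Thus the inputs with signs $++$ and $--$ have the same partial integrals. A mixed input agrees with one of them on $\Omega$ and with the other on $\Omega^c$. If its first $i-1$ features agree with theirs, then so do both parts of its $i$th feature. Induction finishes the proof. ∎

**Lemma S4.** *Suppose at most four inputs $u^i\in\mathcal S$ have the same features and agree on the support of a smooth periodic function $\varphi$, where $\|\varphi\|\le C$ and $\|\varphi'\|\le Cm$. Let $w=\sum_i\epsilon_i\mathcal G(u^i)$, with signs $\epsilon_i$ that sum to zero. If*
$$\|w\|\le C\eta,\qquad\int_{-\pi}^\pi w\varphi\ge c\eta,\qquad0<\eta\le C/m,$$
*then $\operatorname{err}(\mathcal F)\ge c'\eta$.*

*Proof.* Let $K$ be a large constant. If $N\le Km$, use Proposition 4.3. Otherwise put $\tilde w=\sum_i\epsilon_i\mathcal F(u^i)$. By (10), $\tilde w\varphi$ vanishes on the grid (everywhere if $N=\infty$). By (1), $\int\tilde w\,\mathcal I_N\varphi=0$, and so
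$$4\operatorname{err}(\mathcal F)\,\|\mathcal I_N\varphi\|\ge\int_{-\pi}^\pi w\,\mathcal I_N\varphi\ge c\eta-C\eta m/N\ge c\eta/2.$$
Finally, $\|\mathcal I_N\varphi\|\le C$. ∎

### S5.2. The range $n\sqrt\kappa\le c_0$

Here transport carries a perturbation to a place where the inputs agree. Take $m=8n$.

Let $f_0(\xi)=\alpha\sin2\pi\xi$ and $X_0=\mathrm{id}+tf_0$, with $\alpha>0$ small. Choose a short closed interval $T\subset(0,1)$ around $1/4$ with $X_0(T)\cap T=\emptyset$. Choose a smooth, nonzero, zero-mean $f_1$ supported in $T$. We take $\alpha$ and $f_1$ so small that
$$2\pi(|f_0|+|f_1|)\le M_0,\qquad|f_0'|+|f_1'|\le\min\{M_1,1/(2t)\}.$$
The maps $X_\pm=X_0\pm tf_1$ are distinct increasing diffeomorphisms of $[0,1]$ that agree off $T$. So $\varphi_0=(X_-^{-1}-X_+^{-1})/t$ is smooth, nonzero and supported in $X_0(T)$.

Lemma S3 with $\tilde f_J=0$ gives two inputs in $\mathcal S$ with equal features, of the form $u^\pm=h(f_0(\xi)\pm\gamma_Jf_1(\xi))$ on $J$. At least $m/2$ cells have $|\gamma_J|=1$.

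For each input, $\psi''\ge1/2$. If $\psi'(y^*)=x$, then $|y-y^*|\le2\sqrt\beta|Z|$, so Lemma S1 gives $\bar y=y^*+O(\sqrt\kappa)$. On a cell with $|\gamma_J|=1$, the map $\psi'$ is $X_+$ or $X_-$ in local coordinates. On such a cell, therefore,
$$w:=\mathcal G(u^+)-\mathcal G(u^-)=h\gamma_J\varphi_0(\xi)+O(\sqrt\kappa).$$
Let $\varphi=\gamma_J\varphi_0(\xi)$ on these cells and $\varphi=0$ elsewhere. The inputs agree on its support, and $|w|\le Ch$ by the maximum principle. If the constant $c_0$ is small enough, then
$$\int_{-\pi}^\pi w\varphi\ge\pi h\int_0^1\varphi_0^2-C\sqrt\kappa\ge ch.$$
Lemma S4 with $\eta=h$ gives $\operatorname{err}(\mathcal F)\ge c/n$.

### S5.3. The range $n\sqrt\kappa>c_0$

Here two perturbations with disjoint supports interact through their primitives. Take $m=Kn$, where $K\ge32$ is a large integer constant, and put
$$\lambda=h^2/(2\kappa),\qquad k=\lceil\kappa^{-1/2}\rceil.$$
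Then $\lambda\le2\pi^2/(Kc_0)^2$, $1\le\kappa k^2\le4$ and $kh\le2\sqrt{2\lambda}$. For large $K$, the number $\lambda$ is small and $2k<m$. The constants in the estimates below do not depend on $K$.

Choose nonzero, nonnegative $b_1,b_2\in C_c^\infty(0,1/4)$ such that $b_1$ is a positive constant near the support of $b_2$. Put $F_i=b_i-b_i(\cdot-1/4)$. Then $F_1'$ and $F_2'$ have disjoint supports, and
$$\int_0^1F_i=0,\qquad c_1:=\int_0^1F_1F_2>0.$$
Let $\vartheta_J=((1+\cos ky_J)/2)^{1/2}$. Lemma S3 gives four inputs with equal features, of the form
$$u^{\epsilon\epsilon'}=h\vartheta_J\gamma_J\big(\epsilon F_1'(\xi)+\epsilon'F_2'(\xi)\big)\quad\text{on }J.$$
They belong to $\mathcal S$ once $b_1,b_2$ are scaled by a small constant. Their Cole–Hopf data are
$$v_0=e^{-U/(2\kappa)}=\exp\big(-\lambda\vartheta_J\gamma_J(\epsilon F_1+\epsilon'F_2)\big).$$
Their solutions are $-2\kappa v_x/v$, where $v=\mathcal Hv_0$ and $\mathcal H=e^{\kappa t\partial_x^2}$. We use the heat kernel bounds $\|\partial_x^j\mathcal Hf\|_\infty\le C\kappa^{-j/2}\|f\|_\infty$ for $j\le2$.

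Since $\int F_i=0$, we can write $v_0-1=p'+O(\lambda^2)$ with $p$ periodic and $|p|\le C\lambda h$. Hence $|v-1|+\sqrt\kappa|v_x|\le C\lambda^{3/2}$, and each solution equals $-2\kappa v_x+O(\sqrt\kappa\lambda^3)$. It follows that
$$w:=\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\mathcal G(u^{\epsilon\epsilon'})=w_0+O(\sqrt\kappa\lambda^3),\qquad w_0=-2\kappa\,\partial_x\mathcal HV,$$
where on $J$
$$V=4\sinh(\lambda\vartheta_J\gamma_JF_1)\sinh(\lambda\vartheta_J\gamma_JF_2)=4\lambda^2\vartheta_J^2\gamma_J^2F_1F_2+O(\lambda^4).$$
With $\eta=\sqrt\kappa\lambda^2$, we have $|w|+|w_0|\le C\eta$ and $|w_0'|\le C\lambda^2$.

Because $0<2k<m$, we have $h\sum_J\vartheta_J^2\cos ky_J=\pi/2$. Inserting the factors $\gamma_J^2$ changes this sum by at most $4nh\le\pi/4$. So
$$\int_{-\pi}^\pi V\cos kx\ge\big(\pi c_1-C\sqrt\lambda\big)\lambda^2.$$
For large $K$ this gives
$$\int_{-\pi}^\pi w_0\sin kx=2\kappa k\,e^{-\kappa tk^2}\int_{-\pi}^\pi V\cos kx\ge c\eta.$$

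Finally, fix $\chi\in C_c^\infty(1/2,1)$ with integral $1$, and put $\varphi=\chi(\xi)\sin kx$. All four inputs vanish on its support. Since $\chi(\xi)-1$ has zero mean on each cell,
$$\Big|\int_{-\pi}^\pi w_0(\varphi-\sin kx)\Big|\le Ch\|(w_0\sin kx)'\|_\infty\le Ch\lambda^2\le C\sqrt\lambda\,\eta.$$
Thus $\int w\varphi\ge c\eta$ when $K$ is a sufficiently large constant. Also $\eta=h\lambda^{3/2}/\sqrt2\le C/m$. Lemma S4 gives
$$\operatorname{err}(\mathcal F)\ge c\eta=\frac{c\,h^4}{4\kappa^{3/2}}\ge c'\kappa^{-3/2}n^{-4}.$$

In both ranges $\operatorname{err}(\mathcal F)\ge cE(n,\kappa)$. This completes the proof of Theorem 4.1. ∎
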